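# Sharp Sensor Thresholds for Multiple-Gain Interval Observers of Large Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval observers with three gains $T,N,L$, where $T+NC=I$, sometimes cannot be stabilized without a change of coordinates. We determine when this happens for large random linear plants. The state matrix is $\sigma G/\sqrt n$ in discrete time (DT) and $-\alpha I+\sigma G/\sqrt n$ in continuous time (CT), where $G$ is standard Gaussian and $\sigma>0$, $\alpha\ge0$ are fixed. Suppose that $l$ sensors read either prescribed states or independent Gaussian combinations of the states. Then, with probability tending to one, the design passes from infeasible to feasible at
$$l=\frac n2-(1+o(1))\frac{\ln n}{\ln\Phi}.$$
Here $\Phi=1+\sigma^2/2$ in DT. In CT, $\Phi$ is an explicit algebraic function of $\alpha/\sigma$ that equals $4$ at $\alpha=0$. Requiring cooperative error dynamics does not move this threshold, and with Gaussian sensors the single-gain observer needs asymptotically twice as many outputs. For any output matrix and coordinate transformation fixed in advance, the probability of feasibility is at most $e^{-\kappa(n-2l)^2}$, for some $\kappa>0$, once $n-2l$ exceeds a constant multiple of $\ln n$. Consequently, in the original coordinates, even optimally placed state sensors must number at least $n/2-O(\sqrt n)$.

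## 1 Introduction

An interval observer propagates guaranteed lower and upper bounds on the state of an uncertain system. The gap between the bounds is governed by the entrywise absolute value of the closed-loop matrix in DT, and by its Metzlerization in CT. Observability is therefore not enough to make the gap converge. The two standard remedies are to add observer gains and to change coordinates.

Khajenejad, Pati and Yong [1] use both. They give a three-state plant for which their three-gain programs are numerically infeasible until the coordinates are changed. Is such a plant exceptional or typical, and how many sensors are the additional gains worth? This paper answers both questions for the Gaussian model of a large interconnected system, treating DT and CT together.

### 1.1 Literature Review

Classical designs seek a gain that makes the error dynamics stable and cooperative [2], which can be done by linear programming [3]. Coupling the two bounds removes the sign constraints [4, 5]. The structure $T+NC=I$ appears in [6], and [1] combines it with coupled bounds to obtain $L_1$- and $\mathcal H_\infty$-optimal designs for bounded Jacobian systems. These works supply programs to be solved for a given plant. A rank count shows that the three-gain design is generically feasible when $2l\ge n$. We know of no earlier result on how likely it is to be feasible when $2l<n$.

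When the coordinates may be adapted to the plant, observability suffices [7, 8, 9], and detectability suffices for time-invariant designs with non-square transformations [10]. For our model, which goes back to May [11], one sensor is then almost surely enough. Our results measure the cost of giving up this freedom.

Several of our tools are classical. The two deterministic certificates below are variants of polyhedral invariance conditions [12]. The feasibility proof is a random covering argument in the tradition of [13, 14]. In DT with independent rows, it amounts to ball inclusion for a beta-prime polytope, as studied in [15]. The large-deviation bound iterates the Johnson–Lindenstrauss estimate [16].

Covering estimates do not give the matching converse, because the designer selects the gains and all $n$ weights of a Lyapunov function after seeing the plant. Our main technical step is a random tree of unmeasured states that defeats all these choices at once.

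## 2 Preliminaries

*Notation.* Inequalities between vectors or matrices are entrywise. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. In DT, $|M|^*$ is the entrywise absolute value of $M$, and *stable* means Schur. In CT, $|M|^*$ keeps the diagonal of $M$ and takes absolute values elsewhere, and *stable* means Hurwitz.

A *Gaussian* matrix has independent $\mathcal N(0,1)$ entries. A *Haar* matrix is uniformly distributed among the matrices of its size with orthonormal columns. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

**Proposition 1 (Stability of Positive Systems [17]).** *The matrix $|M|^*$ is stable if and only if some $e>0$ satisfies $|M|^*e<e$ (DT) or $|M|^*e<0$ (CT).*

**Definition 1 (Solvable Pairs).** A pair $U,H\in\mathbb R^{n\times k}$ is *solvable* if $MU=H$ for some $M$ with $|M|^*$ stable. It is *cooperatively solvable* if, in addition, $M=|M|^*$.

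Both properties are preserved when $U$ and $H$ are multiplied on the right by a common matrix, or on the left by a common positive diagonal matrix.

**Proposition 2 (Standard Probabilistic Facts [18, 19, 20]).** *Let $X$ be Gaussian and $Q$ be Haar, both of size $m\times k$ with $k\le m$.*

**(a)** *The matrix $X(X^\top X)^{-1/2}$ is Haar. If $k/m\to0$, then $\|X^\top X/m-I\|\to0$ in probability. The unit sphere of $\mathbb R^k$ has a $\delta$-net with at most $(1+2/\delta)^k$ points.*

**(b)** *For $t\ge0$, $\mathbb P(\chi_k\ge\sqrt k+t)\le e^{-t^2/2}$. For fixed $\theta\in(0,1)$, Cramér's theorem gives*
$$\mathbb P(\chi^2_{k-1}\le\theta k)=\exp\big(-\tfrac k2(\theta-1-\ln\theta)+o(k)\big).$$

**(c)** *There is an absolute constant $c_0>0$ such that, for unit row vectors $b,b'$, for $\delta\in(0,1)$ and for $R\in\{X,\sqrt m\,Q\}$,*
$$\mathbb P\big(|k^{-1}bRR^\top b'^\top-bb'^\top|>\delta\big)\le4e^{-c_0\delta^2k}.$$

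**(d)** *If $W$ is a $2\times\nu$ Gaussian matrix with $\nu\ge2$, and $x\ne0$ is fixed, then $\|x\|^2/\big(x^\top(WW^\top)^{-1}x\big)\sim\chi^2_{\nu-1}$.*

**(e)** *If $D\le k$ and $D+k\le m$, then the first $D$ rows $Q_0$ of $Q$ have density proportional to $\det(I-Q_0Q_0^\top)^{(m-k-D-1)/2}$ on $\{\|Q_0\|<1\}$.*

## 3 Problem Formulation

***System Dynamics.*** Consider
$$x_t^+=Ax_t+w_t,\qquad y_t=Cx_t+v_t,$$
where $x_t^+$ stands for $x_{t+1}$ (DT) or $\dot x_t$ (CT). The noises lie in known intervals, and $C\in\mathbb R^{l\times n}$ has rank $l$. For this plant, the framer error comparison system of [1] has state matrix $|M|^*$, where
$$M=TA-LC=A-NCA-LC.\tag{1}$$
The programs in [1, Theorem 2] are feasible exactly when this state matrix can be made stable. The noise terms affect only the optimal value.

**Definition 2 (Feasibility).** The *three-gain design* ($r=2$) is *feasible* if $|M|^*$ is stable for some $N,L$. The *single-gain design* ($r=1$) is feasible if this can be achieved with $N=0$. Either design is *cooperatively feasible* if one can also achieve $M=|M|^*$.

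**Assumption 1 (Random Plant).** $A=-\alpha I+\sigma G/\sqrt n$, where $G$ is Gaussian and $\sigma>0$, $\alpha\ge0$ are fixed. In DT, $\alpha=0$.

**Assumption 2 (Sensors).** If $r=2$, then $C$ is any deterministic matrix of rank $l$. If $r=1$, then $C$ is Gaussian and independent of $G$.

**Definition 3 (Coherence).** Let $P$ be the orthogonal projector onto $\ker C$. The *coherence* $\mu(C)$ is the largest value of $|P_{ij}|/\sqrt{P_{ii}P_{jj}}$ over all $i\neq j$ with $P_{ii}P_{jj}>0$.

*State sensors*, for which $C$ consists of rows of the identity, have $\mu(C)=0$.

**Problem 1.** Find the number of sensors at which each design becomes feasible as $n\to\infty$. Determine also how much can be gained by selecting sensors or coordinates from a prescribed list.

To state the answer, put $s=\sigma/\sqrt r$. In DT, let $\tau=0$ and $\Phi=1+s^2$. In CT, define $\tau\in(0,\frac12]$ and $\Phi\in(1,4]$ by
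$$\frac{\alpha^2}{s^2}=\frac{(1-2\tau)^2}{\tau(1-\tau-\tau^2)},\qquad\Phi=\frac1{1-\tau-\tau^2}.\tag{2}$$
The right side of the first equation has negative logarithmic derivative and decreases from $\infty$ to $0$, so $\tau$ is unique. In both cases, set
$$k^\star=\frac{2\ln n}{\ln\Phi}.$$

## 4 Sensor Thresholds

### 4.1 Equivalent Representation and Certificates

We first eliminate the gains.

**Lemma 1 (Equivalent Representation).** *Let Assumptions 1 and 2 hold, and put $k=n-rl$. If $k\le0$, the design is almost surely cooperatively feasible. If $k>0$, it is almost surely the case that the design is (cooperatively) feasible exactly when the pair*
$$\Big(BQ,\ -\alpha BQ+\frac{\sigma}{\sqrt n}BY\Big)\tag{3}$$
*is (cooperatively) solvable. Here $Q$ is Haar and $Y$ is Gaussian, and they are independent and of size $m\times k$.*

- *For $r=1$, $m=n$ and $B=I$.*
- *For $r=2$, $m=n-l$ and the columns of $B$ are an orthonormal basis of $\ker C$.*

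*A deterministic change of coordinates $x\mapsto Sx$ replaces $B$ by $SB$.*

*Proof.* Let $\mathcal V=\ker C$ if $r=1$, and $\mathcal V=\ker C\cap\ker CA$ if $r=2$. The matrices (1) are precisely those that agree with $A$ on $\mathcal V$. Thus feasibility is solvability of $(U,AU)$ for any basis $U$ of $\mathcal V$, and $M$ is arbitrary if $\mathcal V=\{0\}$. In the new coordinates the pair is $(SU,SAU)$.

For $r=1$, take a uniformly random orthonormal basis $Q$ of $\ker C$, and put $Y=GQ$.

For $r=2$, complete $B$ to an orthogonal matrix $[B\ B_\perp]$. Then $G_1=B_\perp^\top GB$ and $G_2=B^\top GB$ are independent Gaussian matrices, and $\mathcal V=B\ker G_1$. Almost surely $\dim\ker G_1=\max(k,0)$. A uniformly random orthonormal basis $Q$ of $\ker G_1$ is Haar and independent of $G_2$. Since $GBQ=BG_2Q$, the claim holds with $Y=G_2Q$. ∎

Let $\mathcal I$ index the nonzero rows $B_i$ of $B$, and put $b_i=B_i/\|B_i\|$. After positive row scaling, the rows of (3) with $i\in\mathcal I$ are
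$$u_i=\sqrt m\,b_iQ,\qquad h_i=-\alpha u_i+sg_i,\qquad g_i=\frac{s_m}{s}\,b_iY,\qquad s_m=\sigma\sqrt{m/n}.\tag{4}$$
All other rows vanish. If $0<k=O(\ln n)$, then $m/n\to1/r$ and $s_m\to s$.

The next two lemmas hold for any pair $(U,H)$ with rows $u_i,h_i$.

**Lemma 2 (Feasibility Certificate).** *Let $(c,\beta)=(1,0)$ in DT, and let $c=\beta>0$ in CT. Suppose that every unit vector $z$ satisfies $c\,u_jz>\|h_j+\beta u_j\|$ for some $j$. Then $(U,H)$ is cooperatively solvable.*

*Proof.* Put $a_j=\|h_j+\beta u_j\|$. By compactness, there is $\eta>0$ with $\max_j(c\,u_jz-a_j)\ge\eta$ for all unit $z$. Let $e_j=(a_j+\eta)/c$. Then $\max_ju_jz/e_j\ge1$ on the unit sphere, so the convex hull of the vectors $u_j/e_j$ contains the unit ball.

Hence $h_i+\beta u_i=a_i\sum_j\lambda_{ij}u_j/e_j$ for some convex weights $\lambda_{ij}$. Define $R_{ij}=a_i\lambda_{ij}/e_j\ge0$ and $M=R-\beta I$. Then $MU=H$ and $M=|M|^*$. Since $(Re)_i=a_i<ce_i$, we have $Me<(c-\beta)e$, and Proposition 1 applies. ∎

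For the converse, define
$$p_i(z)=\begin{cases}|h_iz|&\text{(DT)},\\ |u_iz|\cdot\mathbf 1\{(u_iz)(h_iz)\ge0\}&\text{(CT)}.\end{cases}$$

**Lemma 3 (Infeasibility Certificate).** *Let $\mathcal Z\subset\mathbb R^k$ be finite, with $Uz\ne0$ for some $z\in\mathcal Z$. If*
$$\max_{z\in\mathcal Z}p_i(z)\ge\max_{z\in\mathcal Z}|u_iz|\quad\text{for every }i,\tag{5}$$
*then $(U,H)$ is not solvable.*

*Proof.* Suppose that $MU=H$, with $e$ as in Proposition 1. Scale $e$ so that $|Uz|\le e$ for all $z\in\mathcal Z$, with equality in some coordinate $i$ for some point of $\mathcal Z$. By (5), some $z\in\mathcal Z$ has $p_i(z)\ge e_i$.

In DT, this gives $e_i\le|(MUz)_i|\le(|M|^*e)_i<e_i$. In CT, after replacing $z$ by $-z$ if necessary, we have $u_iz=e_i$ and $0\le(MUz)_i\le(|M|^*e)_i<0$. Both are contradictions. ∎

### 4.2 Feasibility Below the Threshold

**Theorem 1 (Feasibility).** *Let Assumptions 1 and 2 hold, and fix $\varepsilon\in(0,1)$. If $n-rl\le(1-\varepsilon)k^\star$, then the design is cooperatively feasible w.h.p.*

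*Proof.* By Lemma 1 we may assume $k>0$, so that $s_m\to s$. Deleting columns preserves solvability. We may therefore keep $B$ and enlarge $Q$ and $Y$ to $k=\lfloor(1-\varepsilon)k^\star\rfloor$ columns. We verify the hypothesis of Lemma 2.

*Step 1: Choice of constants.* In CT, take $c=\beta=s(1-\tau)\sqrt{\Phi/\tau}$. In both DT and CT, put $d=\beta-\alpha$ and
$$q(\xi)=c^2\xi_1^2-(d\xi_1+s\xi_2)^2,\qquad\xi\in\mathbb R^2.$$
This quadratic form has trace $c^2-d^2-s^2$ and determinant $-c^2s^2$. We claim that its positive eigenvalue $\lambda$ satisfies
$$d^2+s^2=\lambda(\Phi-1).\tag{6}$$
In DT this holds with $d=0$ and $\lambda=1$. In CT, (2) gives $\alpha=s(1-2\tau)\sqrt{\Phi/\tau}$, so $d=s\sqrt{\Phi\tau}$. Comparing trace and determinant, the eigenvalues are $\lambda=s^2(1-\tau)/\tau$ and $-s^2\Phi(1-\tau)$. Now (6) follows from the identities $1+\Phi\tau=\Phi(1-\tau^2)$ and $\Phi-1=\Phi\tau(1+\tau)$.

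*Step 2: One row.* Let $u,g\in\mathbb R^{1\times k}$ be independent and Gaussian, and fix $\delta\in(0,1)$. We show that there is $\eta>0$ such that, for large $k$ and every unit $z$,
$$\mathbb P\big(c\,uz\ge\|du+sg\|+\eta\sqrt k\big)\ge\Phi^{-k/2}e^{-2\delta k}.\tag{7}$$
Let $\xi=(uz,gz)^\top$, and let $\zeta$ be the component of $du+sg$ orthogonal to $z^\top$. Choose a $\lambda$-eigenvector $\xi^0$ of $q$ with $\xi^0_1>0$ and $\|\xi^0\|^2=1-1/\Phi$. By (6), $q(\xi^0)=(d^2+s^2)/\Phi$.

The two events
$$\|\xi-(1+\delta)\sqrt k\,\xi^0\|\le1,\qquad\|\zeta\|^2\le k\,q(\xi^0)$$
are independent. By Proposition 2(b), their intersection has probability
$$\exp\Big(-\tfrac k2\big[(1+\delta)^2(1-\Phi^{-1})+\Phi^{-1}-1+\ln\Phi\big]+o(k)\Big)\ge\Phi^{-k/2}e^{-2\delta k}.$$
On this intersection, $0<uz=O(\sqrt k)$ and
$$c^2(uz)^2-\|du+sg\|^2=q(\xi)-\|\zeta\|^2\ge(2\delta-o(1))\,k\,q(\xi^0).$$
This proves (7). Now fix $\delta$ so small that the right side of (7) is at least $n^{-1+\varepsilon/2}$.

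*Step 3: Many nearly independent rows.* Let $J=\lfloor m/\ln n\rfloor$. We choose indices $i_1,\dots,i_J$ and orthonormal row vectors $f_1,\dots,f_J$ successively. Let $\Pi$ be the orthogonal projector onto the span of $f_1,\dots,f_{j-1}$. Because $B^\top B=I$,
$$\sum_i\|B_i\Pi\|^2=j-1,\qquad\sum_i\|B_i\|^2=m.$$
So some $i_j\in\mathcal I$ has $\|b_{i_j}\Pi\|^2\le1/\ln n$. Let $f_j$ be the normalization of $b_{i_j}(I-\Pi)$. Then $\|b_{i_j}-f_j\|^2\le2/\ln n$.

Write $Q=X(X^\top X)^{-1/2}$ with $X$ Gaussian and independent of $Y$. The rows $u_j^0=f_jX$ and $g_j^0=f_jY$ are independent and Gaussian. Since $k$ is of order $\ln n$, Proposition 2(b) gives a constant $K_1$ such that w.h.p., for all $j$ and both $R\in\{X,Y\}$,
$$\|f_jR\|\le K_1\sqrt k,\qquad\|(b_{i_j}-f_j)R\|\le K_1\sqrt{2k/\ln n}.$$
With Proposition 2(a) and $s_m\to s$, this yields, w.h.p.,
$$\max_j\big(\|u_{i_j}-u_j^0\|+\|g_{i_j}-g_j^0\|\big)=o(\sqrt k).\tag{8}$$

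*Step 4: Covering the sphere.* Take an $\eta/(2cK_1)$-net of the unit sphere with $e^{O(k)}=n^{O(1)}$ points. For a given net point, the probability that the event in (7) fails for all $J$ pairs $(u_j^0,g_j^0)$ is at most $\exp(-Jn^{-1+\varepsilon/2})$. By a union bound, w.h.p. every unit $z$ has an index $j$ with
$$c\,u_j^0z\ge\|du_j^0+sg_j^0\|+\tfrac12\eta\sqrt k.$$
Since $h_i+\beta u_i=du_i+sg_i$, the estimate (8) gives the hypothesis of Lemma 2. ∎

### 4.3 Infeasibility Above the Threshold

**Theorem 2 (Infeasibility).** *Let Assumptions 1 and 2 hold, and fix $\varepsilon>0$. If $r=2$, assume also that $\mu(C)\to0$. If $n-rl\ge(1+\varepsilon)k^\star$, then the design is infeasible w.h.p.*

*Proof.* Theorem 3 below, whose proof is independent of this one, covers $k\ge K\ln n$. So assume $(1+\varepsilon)k^\star\le k\le K\ln n$. Then $s_m\to s$. Moreover $\max_{i\ne j}|b_ib_j^\top|\to0$, because this maximum is $0$ for $r=1$ and $\mu(C)$ for $r=2$.

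We build a set $\mathcal Z$ satisfying (5) as a tree. Each point receives one child for every row not yet treated on its branch. The child enforces (5) for that row without disturbing the earlier rows. We then show that all branches shrink, so the tree can be cut at a fixed depth.

*Step 1: Construction.* Let $W_i\in\mathbb R^{2\times k}$ have rows $u_i$ and $g_i$. Define
$$E=\begin{bmatrix}0&0\\1/s&0\end{bmatrix}\ \text{(DT)},\qquad E=\begin{bmatrix}1-\tau&0\\\alpha/s&-\tau\end{bmatrix}\ \text{(CT)}.$$
Fix an integer $D$ with $\Phi^{D\varepsilon/(2+2\varepsilon)}>10$, and a $\frac12$-net $\mathcal Z_0$ of the unit sphere with at most $5^k$ points.

A *path* consists of a root $z_0\in\mathcal Z_0$ and distinct indices $i_1,\dots,i_D\in\mathcal I$. Along a path, set
$$F_j=\{y:\ z_0^\top y=0,\ W_{i_1}y=\dots=W_{i_{j-1}}y=0\},\qquad z_j=\tau z_{j-1}+y_j,$$
where $y_j$ is the minimum-norm solution in $F_j$ of
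$$W_{i_j}y=EW_{i_j}z_{j-1}.$$
Step 4 shows that $W_{i_1},\dots,W_{i_D}$ have a joint density. Hence, almost surely, these solutions exist and $\dim F_j=k-2j+1$. Minimality gives $y_j\perp F_{j+1}$, and so $z_{j-1}\perp F_j$ by induction.

By construction, $W_{i_j}z_j=(E+\tau I)W_{i_j}z_{j-1}$. Explicitly:

- in DT, $u_{i_j}z_j=0$ and $h_{i_j}z_j=u_{i_j}z_{j-1}$;
- in CT, $u_{i_j}z_j=u_{i_j}z_{j-1}$ and $h_{i_j}z_j=0$.

Also $W_{i_j}z_t=\tau^{t-j}W_{i_j}z_j$ for $t>j$. Thus, in both cases,
$$p_{i_j}(z_j)=|u_{i_j}z_{j-1}|\ge|u_{i_j}z_t|\qquad(j\le t\le D).\tag{9}$$

*Step 2: Short leaves give a certificate.* Let $\mathcal Z$ contain all points of all paths. Suppose that $\|z_D\|\le\frac12$ on every path, and fix $i\in\mathcal I$. Some root has $|u_iz_0|\ge\|u_i\|/2>0$. Hence $\max_{\mathcal Z}|u_iz|$ is attained at a point $z_t$ with $t<D$.

If $i=i_j$ for some $j\le t$, then (9) gives $p_i(z_j)\ge|u_iz_t|$. Otherwise, consider a path with the same beginning and $i_{t+1}=i$. It has $p_i(z_{t+1})=|u_iz_t|$. So (5) holds, and Lemma 3 gives infeasibility.

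It remains to bound $\mathbb P(\|z_D\|>\frac12)$ for a fixed path.

*Step 3: Independent Gaussian rows.* Suppose first that $W_{i_1},\dots,W_{i_D}$ are independent Gaussian matrices. Put $\Lambda=\|E\|$ and $\gamma=\Lambda^2\Phi$. We claim that
$$\Lambda^2(\Phi-1)=1-\tau^2,\qquad\gamma\ge1.\tag{10}$$
In DT this follows from $\Lambda=1/s$. In CT, the singular values of $E$ have product $\tau(1-\tau)$, and the square of their sum is
$$\|E\|_F^2+2|\det E|=1+\alpha^2/s^2=\Phi(1-\tau)^3/\tau.$$
They are therefore $\sqrt{(1-\tau)/(\tau\Phi)}$ and $\tau^2\Phi$ times this number. Since $\tau^2\Phi\le1$, the first is $\Lambda$, and (10) holds with $\gamma=(1-\tau)/\tau$.

Condition on the first $j-1$ matrices. Then $W_{i_j}z_{j-1}=\|z_{j-1}\|\xi$ with $\xi\sim\mathcal N(0,I_2)$. Since $z_{j-1}\perp F_j$, the vector $\xi$ is independent of the restriction of $W_{i_j}$ to $F_j$. Proposition 2(d) gives
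$$\|y_j\|^2=\|z_{j-1}\|^2\,\|E\xi\|^2/\chi,$$
where $\chi\sim\chi^2_{k-2j}$ is independent of $\xi$.

Put $\Theta_j=1+\|\xi\|^2/\chi$. Conditionally on the past, for $x\ge1$,
$$\mathbb P(\Theta_j>x)=\mathbb E\,e^{-(x-1)\chi/2}=x^{-(k-2j)/2}.$$
So the $\Theta_j$ are independent, and $\mathbb E\,\Theta_j^{\,p}\le k$ for $p=k/2-D-1$. By orthogonality, (10) and Bernoulli's inequality,
$$\frac{\|z_j\|^2}{\|z_{j-1}\|^2}\le\tau^2+\Lambda^2(\Theta_j-1)=1+\gamma\Big(\frac{\Theta_j}\Phi-1\Big)\le\Big(\frac{\Theta_j}\Phi\Big)^{\gamma}.$$
Therefore $\|z_D\|>\frac12$ forces $\prod_j(\Theta_j/\Phi)>\frac14$. Markov's inequality yields
$$\mathbb P(\|z_D\|>\tfrac12)\le4^pk^D\Phi^{-Dp}\le2^k\Phi^{-Dk/2}e^{o(k)}.\tag{11}$$

*Step 4: The actual rows.* Let $\Gamma$ be the Gram matrix of $b_{i_1},\dots,b_{i_D}$. Then $\Gamma\to I$ uniformly over paths. The stacked rows $u_{i_j}$ and $g_{i_j}$ have the joint law of
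$$\sqrt m\,\Gamma^{1/2}Q_0\quad\text{and}\quad(s_m/s)\,\Gamma^{1/2}Y_0,$$
where $Q_0,Y_0$ are the first $D$ rows of $Q,Y$.

Put $\nu=(m-k-D-1)/2$. The unnormalized density in Proposition 2(e) is at most $e^{-\nu\|Q_0\|_F^2}$ everywhere. On the set $\{\|Q_0\|_F^2\le m^{-2/3}\}$ it is at least $(1-o(1))e^{-\nu\|Q_0\|_F^2}$, because $\ln(1-x)\ge-x-x^2$ on $[0,\frac12]$. This set has mass $1-o(1)$ under $\mathcal N(0,I/(2\nu))$. So, for large $n$, the density of $Q_0$ is at most twice that normal density.

Since $m/(2\nu)\to1$, the joint density of $W_{i_1},\dots,W_{i_D}$ is at most twice a centered normal density on $\mathbb R^{2Dk}$ whose covariance has eigenvalues in $[1-\eta_n,1+\eta_n]$. Here $\eta_n\to0$ uniformly over paths. That normal density is in turn at most
$$\Big(\frac{1+\eta_n}{1-\eta_n}\Big)^{Dk}=e^{o(k)}$$
times the density of $\mathcal N(0,(1+\eta_n)I)$. Multiplying all $W_i$ by one positive scalar leaves every $z_j$ unchanged. Hence (11) also holds for the actual rows.

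Finally, there are at most $5^kn^D$ paths, and $n\le\Phi^{k/(2+2\varepsilon)}$. The probability that some path has $\|z_D\|>\frac12$ is therefore at most
$$\big(10\,\Phi^{-D\varepsilon/(2+2\varepsilon)}\big)^ke^{o(k)}\to0.\qquad∎$$

**Corollary 1 (Sharp Sensor Threshold).** *Let Assumption 1 hold. Suppose either that $r=2$ with prescribed state sensors, or that $r\in\{1,2\}$ with $C$ Gaussian and independent of $G$. Fix $\varepsilon\in(0,1)$. Then, w.h.p., the design is cooperatively feasible if $n-rl\le(1-\varepsilon)k^\star$, and infeasible if $n-rl\ge(1+\varepsilon)k^\star$.*

*In DT, if $(n-rl)/\ln n\to\vartheta\in(0,\infty)$, then the infimum over the gains of the spectral radius of $|M|$ converges in probability to*
$$\frac{\sigma}{\sqrt{r\,(e^{2/\vartheta}-1)}}.$$

*Proof.* For the first claim, only the case of $r=2$ with Gaussian $C$ remains, and we condition on $C$. Theorem 1 needs no further hypothesis. For Theorem 2 we have $l<n/2$. Proposition 2(c), applied to a Haar basis of $\ker C$ with $\delta=n^{-1/3}$, then gives $\mu(C)=O(n^{-1/3})$ w.h.p.

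For the second claim, the infimum is below $\theta>0$ exactly when the design for $A/\theta$ is feasible. Apply the first claim with $\sigma/\theta$ in place of $\sigma$. ∎

**Remark 1 (Value of the Additional Gains).** With Gaussian sensors, the critical values of $l$ are as follows, up to $o(\ln n)$.

| | Single gain | Three gains |
|---|---|---|
| DT | $n-\dfrac{2\ln n}{\ln(1+\sigma^2)}$ | $\dfrac n2-\dfrac{\ln n}{\ln(1+\sigma^2/2)}$ |
| CT, $\alpha=0$ | $n-\log_2n$ | $\dfrac{n-\log_2n}2$ |

The first column depends on the choice of Gaussian sensors. With state sensors in DT, $L$ can cancel the measured columns of $A$. This gives feasibility w.h.p. whenever $n-l=o(\sqrt{n/\ln n})$.

**Remark 2 (Sign Constraints).** It is reported in [1] that imposing positivity in place of absolute values destroys feasibility for some plants but not for others. In the setting of Corollary 1, the constraint $M=|M|^*$ costs only $o(\ln n)$ sensors.

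### 4.4 Sensor Placement and Coordinate Transformation

The next bound needs no coherence assumption. It is also strong enough to survive a search over exponentially many designs.

**Theorem 3 (Arbitrary Sensors and Coordinates).** *Let Assumptions 1 and 2 hold. There are $K,\kappa>0$, depending only on $\alpha$ and $\sigma$, with the following property. If $n\ge2$ and $k=n-rl\ge K\ln n$, then for every deterministic invertible $S$,*
$$\mathbb P\big(\text{the design for }(SAS^{-1},CS^{-1})\text{ is feasible}\big)\le e^{-\kappa k^2}.$$

*Proof.* For $n/4\le m\le n$ and $1\le k\le m$, let $\pi(m,k)$ be the supremum of the probability that (3) is solvable, taken over all $B\in\mathbb R^{n\times m}$ of full column rank. By Lemma 1 it suffices to bound $\pi(m,k)$ for $m\ge n/2$.

With the notation (4), put
$$\rho_{ij}=b_ib_j^\top,\qquad z_j=\frac1k\Big(u_j+\frac{2+\alpha}{s_m}\,b_jY\Big)^\top\qquad(i,j\in\mathcal I).$$
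Call the pair $(i,j)$, where $i=j$ is allowed, *good* if
$$|u_iz_j-\rho_{ij}|\le\tfrac14\quad\text{and}\quad|h_iz_j-2\rho_{ij}|\le\tfrac14.$$
Proposition 2(c) controls the terms of $u_iz_j$ and $h_iz_j$ that involve only $Q$ or only $Y$. Given $Q$, a mixed term $k^{-1}u_i(b_jY)^\top$ is centered normal with variance $\|u_i\|^2/k^2$. Since $s_m\in[\sigma/2,\sigma]$, each pair is bad with probability at most $C_1e^{-c_1k}$, where $C_1,c_1>0$ depend only on $\alpha$ and $\sigma$.

If all pairs are good, then $\mathcal Z=\{z_j\}$ satisfies the hypotheses of Lemma 3:

- In DT, $p_i(z_i)\ge\frac74>\frac54\ge\max_j|u_iz_j|$.
- In CT, a maximizer $j$ of $|u_iz_j|$ has $|u_iz_j|\ge u_iz_i\ge\frac34$, and so $|\rho_{ij}|\ge\frac12$. Thus $u_iz_j$ and $h_iz_j$ both have the sign of $\rho_{ij}$.

Solvability therefore requires a bad pair.

Fix $(i,j)$ and assume $k\ge5$. Rotate $\mathbb R^m$ so that $b_i$ and $b_j$ are supported on the first two coordinates. Whether $(i,j)$ is bad depends only on the first two rows $Q_1,Y_1$ of $Q,Y$. Given these rows, choose $R\in\mathbb R^{k\times(k-4)}$ with orthonormal columns and $Q_1R=Y_1R=0$.

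Let $Q_2,Y_2$ denote the remaining rows. The matrix $Q_2R$ has orthonormal columns, and its conditional law is invariant under left multiplication by orthogonal matrices. So it is conditionally Haar, and $Y_2R$ is an independent Gaussian matrix.

Multiplying (3) on the right by $R$ preserves solvability. It produces a pair of the same form, with parameters $(m-2,k-4)$ and with the first two columns of $B$ deleted. Summing over $(i,j)$ gives
$$\pi(m,k)\le C_1n^2e^{-c_1k}\,\pi(m-2,k-4).$$
Start from $m\ge n/2$ and iterate $\lfloor k/8\rfloor$ times. The first parameter stays at least $n/4$, and the second at least $k/2$. If $K$ is large enough, every factor is at most $e^{-c_1k/4}$, which proves the theorem. ∎

For three gains and every deterministic $C$, Theorems 1 and 3 place the transition between $n-2l=(1-o(1))k^\star$ and $n-2l=K\ln n$.

**Corollary 2 (Selection After Seeing the Plant).** *Let Assumption 1 hold, and consider the three-gain design.*

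1. *There is $K'$, depending only on $\alpha$ and $\sigma$, such that w.h.p. no set of at most $n/2-K'\sqrt n$ state sensors gives a feasible design in the original coordinates.*
2. *Fix $\varepsilon>0$. Let $\mathcal D$ be a finite deterministic list of pairs $(C,S)$, each with at most $(\frac12-\varepsilon)n$ outputs. Suppose that, with probability at least $\frac12$, some pair in $\mathcal D$ gives a feasible design. Then $|\mathcal D|\ge\frac12e^{4\kappa\varepsilon^2n^2}$ for large $n$.*

*Proof.* Apply Theorem 3 and a union bound. In the first statement there are at most $2^n$ sensor sets, so any $K'$ with $4\kappa K'^2>\ln2$ works. ∎

Thus, with a fixed output matrix and at most $(\frac12-\varepsilon)n$ outputs, a successful coordinate transformation must be selected using $\Omega(n^2)$ bits of information about $A$.

**Remark 3 (Bounded Jacobian Systems).** Consider a vector field $f(x)=A'x+\phi(x)$ with a linear output. The comparison matrix of [1] is then $|TA'-LC|^*+|T|F_\phi$, where $F_\phi$ bounds the absolute value of the Jacobian of $\phi$. If the Jacobian of $f$ equals $A$ at some point, then $|A-A'|\le F_\phi$, so the comparison matrix dominates $|TA-LC|^*$. By Proposition 1, our infeasibility results extend to every such system, whichever decomposition is chosen.

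## 5 Illustrative Examples

### 5.1 CT System Example 1

The plant of [1, Section 4.3] is
$$A=\begin{bmatrix}-0.198&0.287&-1.087\\-0.09&0.231&0.915\\-0.17&0.274&-1.139\end{bmatrix},\qquad C=\begin{bmatrix}0.4&-0.2&-0.2\end{bmatrix}.$$
For $v=(2019,\,4036,\,2)^\top$, exact arithmetic gives
$$Av=(756.396,\ 752.436,\ 760.356)^\top,\qquad Cv=CAv=0.$$
Both $v$ and $Av$ are positive, so Lemma 3 applies to $(v,Av)$ with $\mathcal Z=\{1\}$. This proves the infeasibility that was observed numerically in [1].

### 5.2 CT System Example 2

Take May's stability boundary $\alpha=\sigma$, with three gains and prescribed state sensors. Equation (2) becomes $2\tau^3+6\tau^2-6\tau+1=0$, so $\tau\approx0.217$ and $\Phi\approx1.36$. The asymptotic threshold is approximately $l=n/2-3.3\ln n$.

### 5.3 DT System Example

Let $\sigma=0.4$. Then $\|A\|\to0.8$ in probability, so the plant is a Euclidean contraction and an ordinary observer needs no sensor at all. The three-gain interval observer with prescribed state sensors nevertheless needs, asymptotically, about $n/2-13\ln n$ of them.

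## 6 Conclusion and Future Work

For large Gaussian plants, the additional gains replace a coordinate transformation only when nearly half of the state is measured. We located the transition to within $o(\ln n)$ sensors, in both DT and CT, for output matrices of vanishing coherence. For every other deterministic output matrix we located it to within $O(\ln n)$ sensors.

We have not shown that the coherence assumption in Theorem 2 can be removed, or that the order $\sqrt n$ in Corollary 2 is attained. It also remains to determine how the optimal $L_1$ and $\mathcal H_\infty$ gains grow near the threshold, and to treat sparse and non-Gaussian plants.
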